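\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\title{Evaluation of the Mean Cycle Time by Averaging\\
in Second-Order Systems With One Random Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider two-dimensional max-plus linear systems whose transition
matrices are independent and identically distributed, and have one random
entry. Krivulin gave the mean cycle time for five such matrices, in which
each remaining entry is zero or a constant $c\geq0$. The random entry is
exponential in four of them, and is an arbitrary nonnegative variable with
finite mean in the fifth.

We give a short proof of all these formulas. One of them follows from
another by transposition. In each remaining case, a single probability
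satisfies a scalar linear recurrence of order at most two, and the formula
is obtained by summing this recurrence. No limiting distribution has to be
found or shown to exist. The argument also covers the distributions for
which the integrand in the fifth formula is indeterminate.
\end{abstract}

\section{Introduction}

The event times in synchronized production and communication systems often
obey equations that are linear with respect to the operations of maximum
and addition. The growth rate of these times is called the mean cycle time.
Its existence is a standard fact, but its value is known only for special
transition matrices.

Krivulin \cite[Section~4]{Krivulin2011Evaluation} presents exact formulas
for second-order matrices with one random entry and three constant entries,
and derives two of them in detail. His method is to prove that the
distribution of the duration of a cycle converges, to determine the limit,
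and to calculate its mean. For the matrix with zero off-diagonal entries,
this involves an auxiliary vector iteration, a bound on its eigenvalues,
the solution of a linear system, two limiting distribution functions, the
mass of an atom, a passage from convergence of distributions to convergence
of means, and a final Stieltjes integral.

In this paper we prove all the formulas of that section without these
steps. We measure growth along the coordinate whose row in the matrix is
constant. For the four exponential formulas, the problem then reduces to
the time average of one probability $p_{k}$. This probability satisfies an
exact recurrence
$$
p_{k}+b_{1}p_{k-1}+b_{2}p_{k-2}=d.
$$
Since probabilities are bounded, summation shows that the time average is
$d/(1+b_{1}+b_{2})$, whatever the characteristic roots may be. Thus the
denominator of each formula is, up to a factor, the sum of the coefficients
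of a recurrence. The formula for an arbitrary distribution comes from the
same rule, applied to each tail probability separately.

Section~\ref{S-PO} describes the problem and earlier work,
Section~\ref{S-R} states the results, and Appendix~\ref{A-SP} contains the
proofs. Beyond elementary probability we use only Kingman's theorem, which
serves, as in \cite{Krivulin2011Evaluation}, to identify the almost sure
growth rate with that of the mean. The results for several random entries
that \cite{Krivulin2011Evaluation} surveys from other papers are not
considered here.

\section{Preliminary Observations}\label{S-PO}

\subsection{A Motivating Example}

The following model is taken from \cite{Krivulin2011Evaluation}. Two
stations work in rounds. To finish round $k$, a station must complete its
own task and receive the message that the other station sent at the end of
round $k-1$. Let $\alpha_{k},\delta_{k}$ be the task times and
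$\beta_{k},\gamma_{k}$ the message delays. The finishing times satisfy
$x(0)=y(0)=0$ and
\begin{align}
\begin{split}
x(k)&=\max(x(k-1)+\alpha_{k},\,y(k-1)+\beta_{k}),
\\
y(k)&=\max(x(k-1)+\gamma_{k},\,y(k-1)+\delta_{k}).
\end{split}
\label{E-xy}
\end{align}
The mean cycle time is $\lambda=\lim_{n\to\infty}\max(x(n),y(n))/n$.

\subsection{Problem Representation and Averaging}

With max-plus multiplication, \eqref{E-xy} reads
$\bm{z}(k)=A(k)\bm{z}(k-1)$, where
$$
A(k)=\begin{pmatrix}\alpha_{k}&\beta_{k}\\ \gamma_{k}&\delta_{k}\end{pmatrix},
\qquad
\bm{z}(k)=\begin{pmatrix}x(k)\\ y(k)\end{pmatrix}.
$$
The matrices are independent and identically distributed (i.i.d.), and
their entries are nonnegative with finite means. We write $\|\cdot\|$ for
the largest entry, and put $t^{+}=\max(t,0)$ and $t^{-}=\max(-t,0)$.

We use Kingman's theorem \cite{Kingman1973Subadditive} in the following
form. Let $S_{mn}=g_{n-m}(A(m+1),\ldots,A(n))$ with measurable functions
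$g_{j}\geq0$. If $\E S_{01}<\infty$ and $S_{ln}\leq S_{lm}+S_{mn}$ for
$0\leq l<m<n$, then $S_{0n}/n$ tends to the constant $\lim\E S_{0n}/n$ with
probability one. The choice $S_{mn}=\|A(n)\cdots A(m+1)\|$ gives
$S_{0n}=\|\bm{z}(n)\|$, and hence
$$
\lambda=\lim_{n\to\infty}\frac{1}{n}\E\|\bm{z}(n)\|.
$$
Transposition preserves $\lambda$, because
$\|A^{T}(n)\cdots A^{T}(1)\|=\|A(1)\cdots A(n)\|$ is distributed as
$S_{0n}$.

Denote the time average of a sequence of numbers, and the difference of the
coordinates, by
$$
\langle u_{k}\rangle=\lim_{n\to\infty}\frac{u_{1}+\cdots+u_{n}}{n},
\qquad
D(k)=x(k)-y(k).
$$
Suppose that the second row of $A(k)$ consists of constants $\gamma$ and
$\delta$. Then $y(k+1)-y(k)=\max(D(k)+\gamma,\delta)$. Since
$y(n)\leq\|\bm{z}(n)\|\leq y(n+1)$, we have
\begin{equation}
\lambda=\bigl\langle\E\max(D(k)+\gamma,\delta)\bigr\rangle.
\label{E-lambda}
\end{equation}

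Time averages are evaluated by the following rule. Let a bounded sequence
satisfy $u_{k}+b_{1}u_{k-1}+b_{2}u_{k-2}=d$ for all large $k$, where $d$
and $1+b_{1}+b_{2}$ are not both zero. Summation gives
$(1+b_{1}+b_{2})(u_{1}+\cdots+u_{n})=nd+O(1)$. Therefore
$1+b_{1}+b_{2}\neq0$, and
\begin{equation}
\langle u_{k}\rangle=\frac{d}{1+b_{1}+b_{2}}.
\label{E-rule}
\end{equation}

\subsection{Previous Results}

Exact solutions for second-order matrices were obtained by Olsder et al.\
\cite{Olsder1990Discrete} and Jean-Marie \cite{Jeanmarie1994Analytical}.
The passage to the difference of the coordinates is already present in
\cite{Olsder1990Discrete}. The method of convergent one-dimensional
distributions is applied in \cite{Krivulin2007Growth,Krivulin2011Evaluation},
and later by Krivulin and Vasilyev \cite{Krivulin2015Computation} to
matrices with an exponential entry, two positive constants, and a zero.

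The closest work is \cite{Krivulin2011Evaluation}. All the formulas in
Section~\ref{S-R} are stated there, with the last one attributed to
\cite{Krivulin2011Calculating}. Our one-step equations \eqref{E-f} and
\eqref{E-Drow}, and the piecewise form \eqref{E-pieces}, have counterparts
in that paper, and are derived anew below. What we add is the reduction to
scalar recurrences, which, together with the standard device
\eqref{E-rule}, replaces the rest of the analysis.

Two steps have precedents in queueing theory. The recursion in
Appendix~\ref{A-OD} is a case of the alternating service equation studied
by Vlasiou and Adan \cite{Vlasiou2005Alternating} and by Vlasiou and Zwart
\cite{Vlasiou2007Time}, and we claim no novelty for its solution by lack of
memory. Integration over successive intervals of length $c$, as in
Appendix~\ref{A-ZO}, goes back to Erlang's treatment of constant service
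times \cite{Erlang1909Theory}.

\section{Results for Matrices With One Random Entry}\label{S-R}

Throughout, $c\geq0$ is a constant. Unless stated otherwise, the random
entries $\alpha_{k}$, $\beta_{k}$, and $\gamma_{k}$ are exponential with
positive rates $\mu$, $\nu$, and $\sigma$.

\subsection{Matrices With Zero Off-Diagonal Entries}

The first matrix and its mean cycle time, derived in Appendix~\ref{A-ZO},
are
\begin{equation}
A(k)=\begin{pmatrix}\alpha_{k}&0\\0&c\end{pmatrix},
\qquad
\lambda=c+\frac{2e^{-3\mu c}}
{\mu(2-4\mu ce^{-\mu c}+\mu^{2}c^{2}e^{-2\mu c})}.
\label{R-diag}
\end{equation}

\subsection{Matrices With Zero Row or Column}

When the random entry lies off the diagonal, Appendix~\ref{A-OD} gives
\begin{align}
A(k)&=\begin{pmatrix}c&\beta_{k}\\0&0\end{pmatrix},
&
\lambda&=c+\frac{2e^{-2\nu c}}{\nu(2+e^{-2\nu c})};
\label{R-row}
\\
A(k)&=\begin{pmatrix}c&0\\ \gamma_{k}&0\end{pmatrix},
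&
\lambda&=c+\frac{2e^{-2\sigma c}}{\sigma(2+e^{-2\sigma c})}.
\label{R-col}
\end{align}

Now let $\alpha_{k}\geq0$ have an arbitrary distribution function $F$ with
finite mean $a$. We show in Appendix~\ref{A-ZR} that
\begin{equation}
A(k)=\begin{pmatrix}\alpha_{k}&c\\0&0\end{pmatrix},
\qquad
\lambda=a+\int_{0}^{c}\frac{F(t)F(c-t)(1-F(t))}{1-F(t)F(c-t)}\,dt,
\label{R-gen}
\end{equation}
where the integrand is read as $1/2$ whenever $F(t)F(c-t)=1$. The
derivation in \cite{Krivulin2011Evaluation} takes this product to be less
than one. The convention matters only if $\alpha_{k}$ is bounded by a
constant smaller than $c/2$.

For exponential $\alpha_{k}$, formula \eqref{R-gen} becomes
\begin{equation}
\lambda=\frac{c}{2}+\frac{e^{-\mu c}}{\mu}
+\frac{3\arctan\sqrt{4e^{\mu c}-1}-\pi}{\mu\sqrt{4e^{\mu c}-1}}.
\label{R-exp}
\end{equation}

\subsection{Matrices With Three Equal Constant Entries}

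The last result, derived in Appendix~\ref{A-TC}, is
\begin{equation}
A(k)=\begin{pmatrix}\alpha_{k}&c\\c&c\end{pmatrix},
\qquad
\lambda=c+\frac{2e^{-\mu c}}
{\mu(2+e^{-\mu c}-2e^{-2\mu c}+e^{-3\mu c})}.
\label{R-three}
\end{equation}

\appendix
\section{Solution Procedures}\label{A-SP}

Multiplying all entries by a positive number multiplies $\lambda$ by that
number. We therefore take every exponential entry to have rate one. The
formula for rate $\mu$ follows on replacing $c$ by $\mu c$ and dividing by
$\mu$. We put $C=e^{-c}$, and note that $A(k)$ is independent of
$D(0),\ldots,D(k-1)$.

\subsection{A Matrix With Zero Off-Diagonal Entries}\label{A-ZO}

For the matrix in \eqref{R-diag}, equations \eqref{E-xy} give
\begin{align*}
D(k)&=\max(D(k-1)+\alpha_{k},0)-\max(D(k-1),c)
\\
&=\bigl(\alpha_{k}+\min(D(k-1),c)\bigr)^{+}-c.
\end{align*}

Put $f_{k}(t)=e^{t}\Prob\{D(k)>t\}$ and $p_{k}=f_{k}(0)$. For $t<-c$ we have
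$f_{k}(t)=e^{t}$. For $t\geq-c$, the event $D(k)>t$ means that
$t+c-\alpha_{k}$ is less than both $c$ and $D(k-1)$. This variable has
density $Ce^{s-t}$ on $s<t+c$, so
\begin{equation}
f_{k}(t)=C\int_{-\infty}^{c+\min(t,0)}f_{k-1}(s)\,ds,
\qquad t\geq-c,\quad k\geq1.
\label{E-f}
\end{equation}

The right side is constant for $t\geq0$. For $-c\leq t\leq0$, it differs
from that constant by $C$ times the integral over $[c+t,c]$, where
$f_{k-1}$ is itself constant if $k\geq2$. Hence, for $k\geq2$,
\begin{equation}
f_{k}(t)=
\begin{cases}
p_{k}+Ctp_{k-1},&\text{if $-c\leq t\leq0$};\\
p_{k},&\text{if $t\geq0$}.
\end{cases}
\label{E-pieces}
\end{equation}

Substitution into $p_{k+1}=C\int_{-\infty}^{c}f_{k}(s)\,ds$ yields the
recurrence
$$
p_{k+1}=C^{2}+2cCp_{k}-\tfrac{1}{2}c^{2}C^{2}p_{k-1}.
$$

Finally, $\E\max(D(k),c)=c+\int_{c}^{\infty}p_{k}e^{-t}dt=c+Cp_{k}$. By
\eqref{E-lambda} and \eqref{E-rule},
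$$
\lambda=c+C\langle p_{k}\rangle=c+\frac{C^{3}}{1-2cC+c^{2}C^{2}/2},
$$
which is \eqref{R-diag}.

\subsection{Matrices With a Random Off-Diagonal Entry}\label{A-OD}

Here and in Appendix~\ref{A-TC} we use lack of memory in the following
form. Let $U=(\xi-b-Z)^{+}$, where $\xi$ is exponential with rate one,
$b\geq0$ is a constant, and $Z\geq0$ is independent of $\xi$. Conditioning
on $Z$ shows that $\Prob\{U>t\}=pe^{-t}$ for $t\geq0$, where
\begin{equation}
p=\E U=e^{-b}\,\E e^{-Z}
=e^{-b}\left(1-\int_{0}^{\infty}e^{-t}\Prob\{Z>t\}\,dt\right).
\label{E-mem}
\end{equation}

For the matrix in \eqref{R-row}, we always have $x(k)\geq y(k)$, and hence
$D(k)=\max(c,\beta_{k}-D(k-1))$. The variables $U(k)=D(k)-c$ are
nonnegative for $k\geq1$, and
$$
U(k)=(\beta_{k}-2c-U(k-1))^{+}.
$$
Thus $\Prob\{U(k)>t\}=p_{k}e^{-t}$ for $t\geq0$ and $k\geq2$, and
\eqref{E-mem} gives $p_{k+1}=C^{2}(1-p_{k}/2)$. By \eqref{E-lambda} and
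\eqref{E-rule},
$$
\lambda=c+\langle p_{k}\rangle=c+\frac{C^{2}}{1+C^{2}/2}.
$$
This is \eqref{R-row}, and \eqref{R-col} follows by transposition.

\subsection{A Matrix With an Arbitrarily Distributed Entry}\label{A-ZR}

For the matrix in \eqref{R-gen}, again $x(k)\geq y(k)$, so
\begin{equation}
D(k)=\max(\alpha_{k},c-D(k-1)).
\label{E-Drow}
\end{equation}
Applying this twice, we obtain for $k\geq2$
$$
D(k)=\max\bigl(\alpha_{k},\min(c-\alpha_{k-1},D(k-2))\bigr).
$$

Write $F(t)=\Prob\{\alpha_{k}\leq t\}$, $G(t)=F(t)F(c-t)$, and
$T_{k}(t)=\Prob\{D(k)>t\}$. Fix $t\in(0,c)$ such that $F$ is continuous at
$c-t$, which excludes at most countably many points. By independence,
$$
T_{k}(t)=1-F(t)+G(t)T_{k-2}(t).
$$
If $G(t)<1$, then \eqref{E-rule} gives
$\langle T_{k}(t)\rangle=(1-F(t))/(1-G(t))$. If $G(t)=1$, then $F(t)=1$,
and $T_{k}(t)$ alternates between $T_{0}(t)=0$ and $T_{1}(t)=1$, with
average $1/2$. In either case, $\langle T_{k}(t)\rangle-(1-F(t))$ is the
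integrand in \eqref{R-gen}.

For $t\geq c$ and $k\geq1$, equation \eqref{E-Drow} gives
$T_{k}(t)=1-F(t)$. Therefore,
$$
\E D(k)=a+\int_{0}^{c}\bigl(T_{k}(t)-(1-F(t))\bigr)dt.
$$
Since $\lambda=\langle\E D(k)\rangle$ by \eqref{E-lambda}, bounded
convergence proves \eqref{R-gen}.

In the exponential case, $1-G(t)=e^{-t}+Ce^{t}-C$ on $[0,c]$. With
$v=e^{-t}$ and $r=\sqrt{4/C-1}$, we find
\begin{align*}
\lambda
&=C+\int_{0}^{c}\frac{e^{-t}\,dt}{1-G(t)}
=C+\int_{C}^{1}\frac{v\,dv}{v^{2}-Cv+C}
\\
&=C+\left[\frac{1}{2}\ln(v^{2}-Cv+C)
+\frac{1}{r}\arctan\frac{2v-C}{Cr}\right]_{v=C}^{v=1}
\\
&=C+\frac{c}{2}
+\frac{1}{r}\left(\arctan\frac{r^{2}-1}{2r}-\arctan\frac{1}{r}\right).
\end{align*}
As $r>0$, the two arctangents equal $2\arctan r-\pi/2$ and
$\pi/2-\arctan r$. This gives \eqref{R-exp}.

\subsection{A Matrix With Three Equal Constant Entries}\label{A-TC}

For the matrix in \eqref{R-three}, equations \eqref{E-xy} give
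$$
D(k)=\max\bigl(\alpha_{k}-c-D(k-1)^{-},\,-D(k-1)^{+}\bigr).
$$
Hence $D(k)^{+}=(\alpha_{k}-c-D(k-1)^{-})^{+}$, and so
$\Prob\{D(k)>t\}=p_{k}e^{-t}$ for $t\geq0$ and $k\geq1$, with
$p_{k}=\E D(k)^{+}$.

For $t\geq0$, the same equation shows that $D(k)^{-}>t$ exactly when
$D(k-1)>t$ and $\alpha_{k}<c-t$. For $k\geq2$, this event has probability
$p_{k-1}(e^{-t}-C)^{+}$. Now \eqref{E-mem} yields
$$
p_{k+1}=C\left(1-p_{k-1}\int_{0}^{c}e^{-t}(e^{-t}-C)\,dt\right)
=C-\tfrac{1}{2}C(1-C)^{2}p_{k-1}.
$$
By \eqref{E-lambda} and \eqref{E-rule},
$$
\lambda=c+\langle p_{k}\rangle=c+\frac{C}{1+C(1-C)^{2}/2},
$$
which is \eqref{R-three}.

\end{document}
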